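# The Worst-Case Voltage Margin for Optimal Power Flow Pursuit along Short Paths Is Twice the Linearization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the feedback-based safe gradient flow of Colot et al. runs on a linearized network model, it may exceed the voltage limits by $E_M+2E$, where $E_M$ bounds the measurement error and $E$ is the linearization error. We show that, in the worst case, no controller that reaches the optimizer can lower this margin without moving the setpoints exponentially far. For each $\varepsilon\in(0,1]$, we construct meshed $N$-node AC networks with one inverter, one regulated node, $\pm5\%$ limits, and $E\approx0.01$ p.u. The optimizer can be reached without any violation, yet every continuous path that reaches it with violation at most $(2-\varepsilon)E$ has length $2^{\Omega(N)}$. With violation $2E$, a straight segment suffices, and the linearized flow attains it on these networks. A variant shows that $E_M$ must be added when the loads are unknown. The constant 2 also remains sharp on radial feeders with two inverters and series capacitors, where we obtain unbounded length for very small $E$. The networks are synthetic, and their admittances span many orders of magnitude.

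## I. Introduction

Real-time methods for the AC optimal power flow (OPF) problem apply every iterate to the grid. Two properties of the resulting trajectory therefore matter: how far the voltages leave their limits, and how far the distributed energy resources (DERs) have to move.

Colot, Chen, Cornélusse, Cortés and Dall'Anese [1] study two versions of a controller derived from the safe gradient flow (SGF) of [2]. The version with exact Jacobians and exact measurements never violates the limits. The implementable version uses the constant Jacobian of a linear model, and its violation is at most $E_M+2E$ [1, Lemma III.7]. The term $2E$ comes from applying the triangle inequality twice, and it disappears for the exact flow. One might therefore expect a better analysis or a better controller to remove it at little cost.

This paper shows that $2E$ is a threshold for all controllers, including those that know the AC model and the optimizer in advance.

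*Prior work.* Margins of the same kind are derived for a learned SGF in [3], where the voltage linearization error of the test system is estimated at about $10^{-2}$ p.u. Exact feasibility is obtained under bounded gradient errors in [4], with guarantees on the size of the search directions. It is obtained for dynamic plants in [5], with global convergence in convex cases. These results do not bound the distance needed to reach the optimizer of a nonconvex problem.

AC feasible sets can be disconnected [6], and AC feasibility is NP-hard on trees [7]. Closest to our question are [8] and [9], which compute feasible paths and short feasible paths between operating points. We know of no earlier lower bound that relates path length, violation and linearization error.

Several ingredients are borrowed. Iterated folds produce exponentially many oscillations in the Chebyshev–Rosenbrock function [10] and in deep neural networks [11]. Passive networks can amplify a voltage without resonance [12]. Differentiating an activation with respect to its weight is a standard route to universal approximation [13]. Our Lyapunov function is the usual one for continuous gradient projection [14].

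*Contributions.*

*(c1)* We prove that violation $(2-\varepsilon)E$ can force exponentially long paths, even when a safe path exists. The networks are meshed, have one DER and one regulated node, and use the linear model of [1]. Their $X/R$ ratios can be confined to any prescribed nondegenerate interval.

*(c2)* We give matching upper bounds. With one DER, the worst-case normalized length under violation $cE$ is $2^{\Theta(N)}$ for $c<2$ and at most $\sqrt2$ for $c\ge2$. We also bound the length of the linearized SGF globally, for strongly convex costs and a target with enough voltage slack.

*(c3)* We extend the lower bound to the full margin $E_M+2E$ when loads are unknown. We also prove a version without a size estimate for radial feeders with series capacitors.

## II. Problem Formulation

*Notation.* The imaginary unit is $j$, an overline denotes complex conjugation, and $\|\cdot\|$ is the Euclidean norm. Quotients of vectors are entrywise. Electrical quantities are in per unit.

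### A. Distribution system model

The network has nodes $0,\dots,N$, no shunt elements, and substation voltage $v_0=1$. Let $Y$ be the admittance matrix with node 0 removed, assumed invertible. The *deviations* $d_k=v_k-1$ and the net injections $s$ satisfy

$$Yd=\overline{s/(1+d)}.\tag{1}$$

The injections consist of fixed constant-power loads, of either sign, and the active and reactive setpoints $u\in\mathcal U\subset\mathbb R^{2G}$ of $G$ DERs.

**Assumption 1** (*Practical solution*). The set $\mathcal U$ is a compact box. For each $u\in\mathcal U$, equation (1) has exactly one solution with $\|d\|_\infty\le1/2$, and this solution is smooth in $u$. □

For each node $i$ in the regulated set $\mathcal M$, let $H_i(u)=|v_i|$. The no-load linearization of [1, Sec. III-B] and its error are

$$Y\hat d=\bar s,\qquad \hat H_i(u)=1+\Re\hat d_i,\qquad E=\max_{u\in\mathcal U}\|H(u)-\hat H(u)\|.$$

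The quantity $E$ is denoted $E_{\hat H}$ in [1]. We write $\hat J$ for the constant Jacobian of $\hat H$.

### B. OPF pursuit with limited travel

The OPF problem is to minimize a cost $C(u)$ over

$$\mathcal F=\{u\in\mathcal U: V_{\min}\le H_i(u)\le V_{\max}\ \ \forall i\in\mathcal M\}.$$

Except in Theorem III.7, the limits are $V_{\min}=0.95$ and $V_{\max}=1.05$. With exact measurements and gains $\beta,\eta>0$, the linearized SGF of [1] is

$$\dot u=\eta\,\theta(u),\qquad \theta(u)=\arg\min_{\theta}\big\{\|\theta+\nabla C(u)\|^2:\ u+\theta/\beta\in P(u)\big\},\tag{2}$$

where $P(u)=\{z\in\mathcal U: V_{\min}\le H(u)+\hat J(z-u)\le V_{\max}\}$. The *exact SGF* uses the Jacobian of $H$ in place of $\hat J$.

A *path* is a continuous curve in $\mathcal U$. Its *violation* is the supremum of the distances from its regulated voltages to $[V_{\min},V_{\max}]$. It is *safe* if its violation is zero. Its *travel* is its length divided by the longest side of $\mathcal U$. Under a ramp-rate limit, a lower bound on travel is also a lower bound on time.

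We call a setpoint $u^\circ\in\mathcal U$ *certified* if

$$V_{\min}+E\le\hat H_i(u^\circ)\le V_{\max}-E\qquad\forall i\in\mathcal M.\tag{3}$$

The linear model and its error bound then prove that $u^\circ$ is feasible.

**Problem 1.** Suppose that a safe path joins the initial setpoint to the optimizer. How much violation must be allowed to ensure that the optimizer can be reached with travel subexponential in $N$? □

## III. Limits of Safe OPF Pursuit

### A. Margins below $2E$

Fix an interval $I\subset(0,\infty)$ of positive length.

**Theorem III.1** (*Exponential travel*). There is a constant $c_I$ such that, for each $\varepsilon\in(0,1]$, there is a constant $K$ with the following property. For every $n\ge1$, there exist a meshed network satisfying Assumption 1, a setpoint $u_0\in\mathcal F$, and a cost $C(u)=\|u-u^\star\|^2$ such that:

(i) The network has $N\le c_In+K$, one DER and one regulated node. All $X/R$ ratios lie in $I$, and $0.0098\le E\le0.0102$. The unregulated nodes respect the voltage limits for every $u\in\mathcal U$.

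(ii) The optimizer $u^\star$ is certified and strictly feasible, and a safe path joins $u_0$ to $u^\star$.

(iii) Every path from $u_0$ that halves the cost and has violation at most $(2-\varepsilon)E$ has travel at least $2^n$. △

The construction is described in Section IV, and the proof is completed in Appendix D. Since (iii) concerns all paths, it applies regardless of the information or computing power of the controller.

### B. Matching upper bounds

**Lemma III.2** (*Available paths*). Let Assumption 1 hold and let $u_0,u_1\in\mathcal F$.

(i) The segment from $u_0$ to $u_1$ has violation at most $2E$.

(ii) If a safe path joins them, then one does so with travel $2^{O(N+G)}$. □

The proof is in Appendix F. Together with Theorem III.1, it answers Problem 1.

**Corollary III.3** (*Sharp threshold*). Consider all one-DER networks with at most $N+1$ nodes that satisfy Assumption 1, and all pairs of setpoints joined by a safe path. Let $L_c(N)$ be the supremum, over these instances, of the least travel needed to join the pair with violation at most $cE$. For fixed $c$,

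$$L_c(N)=2^{\Theta(N)}\quad\text{if }0\le c<2,\qquad\qquad L_c(N)\le\sqrt2\quad\text{if }c\ge2.$$

△

The next result shows that the controller of [1] obtains short paths in return for its margin. Unlike [1, Theorem III.6], it holds from every feasible initial condition.

**Theorem III.4** (*Global length bound for the linearized SGF*). Let Assumption 1 hold, let $C$ be $\mu$-strongly convex with Lipschitz gradient, and let $u^\circ$ be certified. From each $u_0\in\mathcal F$, the flow (2) has a unique solution for all $t\ge0$, and its violation is at most $2E$.

If $C(u_0)>C(u^\circ)$, set

$$\lambda=\min\{\beta,\mu\},\qquad W_0=C(u_0)-C(u^\circ)+\tfrac\beta2\|u_0-u^\circ\|^2.$$

Up to the first time, possibly infinite, at which $C(u(t))\le C(u^\circ)$, the solution has length at most $\sqrt{W_0/\lambda}$ and satisfies $C(u(t))-C(u^\circ)\le W_0e^{-\eta\lambda t}$. △

The proof is also in Appendix F. On the networks of Theorem III.1, take $u^\circ=u^\star$ and $\beta=2$. The linearized SGF then converges along the straight segment, at a rate independent of $n$. Its travel is less than $2^n$, so its violation lies in $((2-\varepsilon)E,2E]$. The margin proved in [1] is therefore tight for the controller itself.

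The exact SGF behaves very differently on the same networks. Near $u^\star$, it is simply $\dot u=-2\eta(u-u^\star)$. However, its solutions from $u_0$ are safe, so they either never halve the cost or travel at least $2^n$.

**Remark III.5** (*Constraint tightening*). Raise $V_{\max}$ by $(2-\varepsilon)E$ in Theorem III.1. Then $u_0$ and $u^\star$ are joined by a path that keeps this much slack throughout, yet every safe path between them has travel at least $2^n$. Thus, tightening the limits by less than $2E$ does not guarantee short safe transitions. Tightening by $2E$ does, by Lemma III.2(i). □

### C. Extensions

*Measurement errors.* The two terms of the margin can be forced simultaneously.

**Theorem III.6** (*The full margin*). Let $\varepsilon\in(0,1]$ and $E_M\in(0,0.005]$. For every $n\ge1$, there is a network with two load vectors, each satisfying Assumption 1 and Theorem III.1(i), with $K$ now also depending on $E_M$. For its voltage maps $H^0,H^1$ and some setpoints $u_0,u^\star$:

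(i) $|H^1-H^0|\le E_M$ on $\mathcal U$, and $u_0$ is feasible under both loads.

(ii) Under load 0, a safe path joins $u_0$ to $u^\star$.

(iii) Under load 1, every path from $u_0$ that converges to $u^\star$ with travel less than $2^n$ has violation greater than $E_M+(2-\varepsilon)E$. △

The proof is in Appendix D. To apply the theorem, take $C(u)=\|u-u^\star\|^2$ and a deterministic controller that observes the setpoints and the regulated voltage, but not the loads. Suppose it converges to the optimizer with travel less than $2^n$ under load 0 and exact measurements. Under load 1, a sensor with error at most $E_M$ can report $H^0(u)$. The controller then follows the same path and incurs the violation in (iii).

*Radial feeders.* The constant 2 does not depend on the presence of loops.

**Theorem III.7** (*Radial feeders with series capacitors*). Let $V_{\min}=0.95$ and $V_{\max}=v_0=1$. For every $\varepsilon\in(0,1]$ and $L>0$, there is a radial feeder satisfying Assumption 1, with two unity-power-factor DERs, one regulated node, and $E>0$. Its resistances are nonnegative, some lines to leaves may have negative reactance, and its unregulated nodes always respect the limits. There are $u_0$ and a certified $u^\star$, joined by a safe path, such that every path from $u_0$ that halves $\|u-u^\star\|^2$ with violation at most $(2-\varepsilon)E$ has travel at least $L$. △

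The proof is in Appendix E. It gives no bound on the size of the feeder, and its value of $E$ is very small.

**Remark III.8** (*Scope*). These are worst-case results. The admittances and loads in the examples span many orders of magnitude, and the Jacobian error is not small relative to $\hat J$. The margin in [1] is stated under the hypotheses of a local stability theorem. Its proof does not use those hypotheses, and we do not impose them. □

## IV. Network Constructions

### A. Cascades

In a *cascade*, each node $k\ge1$ is attached to one or more earlier nodes $i<k$ by lines of nominal admittance $\alpha_{ki}$, and has a nominal injection $s_k$. All $X/R$ ratios lie in $I$. Define

$$\alpha_k=\sum_{i<k}\alpha_{ki}\neq0,\qquad \omega_{ki}=\alpha_{ki}/\alpha_k,\qquad \rho_k=\bar s_k/\alpha_k.$$

For $\kappa>0$, the physical network is obtained by multiplying $\alpha_{ki}$ and $s_k$ by $\kappa^{k-1}$. This preserves the $X/R$ ratios. The DER is at node 1, which is not rescaled. As $\kappa\to0$, later nodes cease to load earlier ones, which leads to the *ideal equations*

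$$d_k=\sum_{i<k}\omega_{ki}d_i+\frac{\rho_k}{1+\bar d_k},\qquad \hat d_k=\sum_{i<k}\omega_{ki}\hat d_i+\rho_k,\qquad d_0=\hat d_0=0.\tag{4}$$

**Lemma IV.1** (*Ideal limit*). Suppose that, for each $u\in\mathcal U$, all $|\rho_k|<1/4$ and (4) has a solution with $\|d\|_\infty<1/2$. Then the physical network satisfies Assumption 1 for all small $\kappa$. Its $d$ and $\hat d$ converge to the ideal ones as $\kappa\to0$, uniformly on $\mathcal U$. □

### B. Prescribing the AC response and its linearization

Consider $r$ input nodes whose deviations $\zeta$ range over a compact set $B\subset\mathbb C^r\setminus\{0\}$, with $\|\zeta\|_\infty\le0.03$ on $B$. A *gadget on $B$* is a finite list of further cascade nodes, attached to the inputs, the substation and one another. We require that their injections be fixed, with $|\rho_k|<1/4$. We also require that, for every $\zeta\in B$, equation (4) have a solution with $|d_k|\le0.045$ at all of these nodes.

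The deviation of the last node is a continuous function $f(\zeta)$. Its linearized deviation is a complex affine function $\hat f(\hat\zeta)$ of the linearized inputs. We call $(f,\hat f)$ the *response* of the gadget. The norm of such a pair is $\max_B|f|$ plus the sum of the moduli of the coefficients of $\hat f$.

**Lemma IV.2** (*Independent approximation*). Let $f:B\to\mathbb C$ be continuous with $\max_B|f|<0.03$, and let $\hat f$ be any complex affine function. There are gadgets on $B$ whose responses are arbitrarily close to $(f,\hat f)$. □

The true voltage and its linear model can thus be chosen independently, and the approximation holds at full amplitude. This is why $E$ can stay near $0.01$ for all $n$ and $\varepsilon$.

### C. A winding corridor

Set $E_0=0.01$ and $\mathcal U=[0.01,0.02]\times[0,0.01]$. For $u=(p,q)$, use the coordinates $x=2-100p$ and $y=100q$. Travel is then length in the unit square.

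We make $H-\hat H$ close to $-E_0$ along a corridor and close to $+E_0$ away from it. The corridor winds exponentially many times in a thin strip near $x=0$, where $\hat H$ is nearly constant. Leaving the corridor there raises the voltage by almost $2E_0$.

**Lemma IV.3** (*Corridor networks*). Let $\delta\in(0,0.01]$, $\gamma\in[0,0.028]$ and $b\in[0,0.005]$. For each $n\ge1$, there is a network with $N\le c_In+K(I,\delta,\gamma,b)$, one DER, one regulated node, $X/R$ ratios in $I$, and two load vectors $\ell\in\{0,1\}$. Under each load, Assumption 1 holds, the unregulated nodes always respect the limits, and:

(i) $|E-E_0|\le2\delta E_0$, and $|H^1-H^0|\le b+2\delta E_0$ on $\mathcal U$.

(ii) $\hat H^\ell-E>1$ and $\hat H^\ell+E\le1.07-\gamma x+\ell b$ on $\mathcal U$.

(iii) A polygonal path $\Gamma$, the same for both loads, joins $\{x=0\}$ to $\{x=1\}$. Along it, $0<y<1$ and $H^\ell<1.05-\gamma x+\ell b$.

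(iv) Every path of travel less than $2^n$ that meets both $\{x\le\delta/4\}$ and $\{x\ge3\delta/4\}$ contains a point where $H^\ell\ge1.05+\ell b+(2-7\delta)E_0$. □

The three lemmas are proved in Appendices A–C.

## V. Conclusions

Over general AC networks, twice the linearization error is the smallest voltage margin that guarantees a short route to a safely reachable optimizer. The linearized SGF of [1] operates at this threshold, and on our examples it converges quickly where every exactly safe controller needs exponential travel. A smaller margin with short paths requires further assumptions on the network. We do not determine the threshold for radial feeders without series capacitors, or for networks with bounded admittance ratios.

## Appendix

### A. Proof of Lemma IV.1

Divide row $k$ of (1) by $\kappa^{k-1}\alpha_k$ to obtain

$$d_k-\sum_{i<k}\omega_{ki}d_i+\sum_{l>k}\kappa^{l-k}\frac{\alpha_{lk}}{\alpha_k}(d_k-d_l)=\frac{\rho_k}{1+\bar d_k}.$$

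These equations are smooth in $\kappa$ and reduce to (4) at $\kappa=0$. On $|d_k|\le1/2$, the right-hand side has Lipschitz constant $4|\rho_k|<1$. By induction on $k$, the ideal solution is therefore unique in $\|d\|_\infty\le1/2$. Moreover, the real Jacobian at $\kappa=0$ is block triangular with invertible diagonal blocks. The implicit function theorem and compactness of $\mathcal U$ give a smooth solution for small $\kappa$, converging uniformly to the ideal one.

Suppose there were two distinct solutions in $\|d\|_\infty\le1/2$ along a sequence $(\kappa_m,u_m)$ with $\kappa_m\to0$. Along a subsequence, $u_m\to u$ and both solutions converge to the ideal solution at $u$. This contradicts local uniqueness in the implicit function theorem.

The linearized equations have the same left-hand side, whose matrix is unit triangular at $\kappa=0$. Hence $\hat d$ also converges uniformly. ∎

### B. Proof of Lemma IV.2

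*Linear operations.* Choose an integer $m\ge4$ and impedance angles $\varphi$ and $\varphi+2\pi/m$ in $(0,\pi/2)$ whose tangents lie in $I$. Put

$$a=\frac1{1+e^{-2\pi j/m}}=\frac{e^{j\pi/m}}{2\cos(\pi/m)}.$$

Then $1-a=\bar a$, $|a|^2\le1/2$, and $a^m=-|a|^m$. Nodes without injections perform the following operations, identically on $d$ and $\hat d$.

1. Lines of equal angle produce any convex combination of earlier deviations, including $d_0=0$.
2. Admittances $e^{-j\varphi}$ to node $i$ and $e^{-j(\varphi+2\pi/m)}$ to node $l$ produce $ad_i+(1-a)d_l$. Taking $l=0$ multiplies $d_i$ by $a$.
3. Given a node with deviation $z$, repeating operation 2 produces $z_k=az_{k-1}+(1-a)z$ from $z_0=0$. Thus $z_k=(1-a^k)z$ and $z_m=(1+|a|^m)z$. This ladder amplifies, and all its nodes satisfy $|z_k|\le\frac32|z|$.

Let $\mathcal R$ be the set of positive multiples of responses. Gadgets can be placed side by side, so operation 1 makes $\mathcal R$ a convex cone. By operation 2, it is closed under multiplication by $a$. The powers of $a$ positively span $\mathbb C$, so $\mathcal R$ is a complex vector space. It contains each pair $(\zeta_i,\hat\zeta_i)$.

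Every $(g,\hat g)\in\mathcal R$ with $\max|g|\le0.03$ is itself a response. Indeed, take a response that is a positive multiple of this pair. Attenuate it to $(1+|a|^m)^{-L}(g,\hat g)$ for a large integer $L$, and append $L$ ladders. The added deviations have modulus at most $\frac32\cdot0.03=0.045$.

*Nonlinear operations.* Let $\mathcal V$ be the closure of $\mathcal R$. Take $(g,\hat g)\in\mathcal R$ and a real $t$ with $|t|\max|g|\le0.03$. To a gadget with response $t(g,\hat g)$, attach one node by a single line and give it $\rho_k=\sigma>0$. For small $\sigma$, the contraction principle shows that this is a gadget, with response

$$\Big(tg+\frac{\sigma}{1+t\bar g}+O(\sigma^2),\ \ t\hat g+\sigma\Big).$$

Subtract $t(g,\hat g)$, divide by $\sigma$, and let $\sigma\to0$. It follows that $\big((1+t\bar g)^{-1},1\big)\in\mathcal V$ for all small $t$. Since $\mathcal V$ is a closed subspace, it contains the Taylor coefficients in $t$. Therefore

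$$(1,1),\quad(\bar g,0),\quad(\bar g^{\,2},0)\ \in\ \mathcal V.\tag{5}$$

By continuity, (5) holds for every $(g,\hat g)\in\mathcal V$.

Let $\mathcal A=\{g:(g,0)\in\mathcal V\}$. By (5), this closed subspace is stable under conjugation and squaring, and hence under products. It contains the functions $\bar\zeta_i$, which separate the points of $B$ and have no common zero there. By the Stone–Weierstrass theorem, $\mathcal A$ contains every continuous function on $B$.

Since $\mathcal V$ also contains $(1,1)$ and each $(\zeta_i,\hat\zeta_i)$, it contains $(f,\hat f)$. All sufficiently close elements $(g,\hat g)\in\mathcal R$ satisfy $\max|g|\le0.03$, so they are responses. ∎

### C. Proof of Lemma IV.3

*The fold.* Define

$$T(\xi)=\max\{\tfrac18,\ \tfrac78-3|\xi-\tfrac12|\},\qquad\xi\in\mathbb R.$$

A function of time *crosses $k$ times* if it is alternately at most $1/4$ and at least $3/4$, in either order, at $k+1$ increasing times. We use the following fact:

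$$\xi\text{ is continuous and crosses }k\text{ times, and }|\xi'-T(\xi)|\le\tfrac18\ \Longrightarrow\ \xi'\text{ crosses }2k\text{ times}.\tag{6}$$

Indeed, $T(\xi)=1/8$ at the $k+1$ given times. Between any two consecutive ones, $\xi$ takes the value $1/2$, where $T(\xi)=7/8$.

*The input nodes.* Attach node 1, which carries the DER, to the substation through an impedance $z$ with $|z|=1$. Then

$$\rho_1=\hat d_1=z(p-jq),\qquad|\rho_1|\le0.0224.$$

The first equation in (4) is a contraction on the disc $|d_1|\le0.023$. Since $\rho_1=d_1(1+\bar d_1)$, the map $u\mapsto d_1$ is injective and never zero. Its image $B_1$ is compact, and $x,y$ are continuous functions on $B_1$.

Attach node 2 to the substation with $\rho_2=0.01(1+\ell)$. This is the only injection that depends on $\ell$. The deviation $d_2$ takes two distinct values of modulus less than $0.03$, which form a set $B_2$.

*The chain.* Let $B=\{\zeta\in\mathbb C:|\zeta-0.015|\le0.005\}$. Apply Lemma IV.2 with $\hat f=0$ and accuracy $0.01/16$ to the two functions

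$$0.01\big(1+T(x/\delta)\big)\ \text{ on }B_1,\qquad 0.01\big(1+T(100\,\Re\zeta-1)\big)\ \text{ on }B.$$

Both gadgets have outputs in $B$. The size $c_I$ of the second depends only on $I$. Attach the first gadget to node 1, and follow it by $n$ copies of the second.

Denote the successive outputs by $\zeta_1,\dots,\zeta_{n+1}$. Put $\xi_0=x/\delta$ and $\xi_k=100\,\Re\zeta_k-1$ for $k\ge1$. These are continuous functions of $(x,y)$, independent of $\ell$, and

$$|\xi_{k+1}-T(\xi_k)|\le\tfrac1{16},\qquad0\le k\le n.\tag{7}$$

In particular, $\xi_{n+1}\in[\frac1{16},\frac{15}{16}]$. The coefficient bounds give $|\hat\zeta_k|\le1$ by induction.

*The regulated node.* On $B_1\times B_2\times B$, with variables $(d_1,d_2,\zeta_{n+1})$, define

$$w=\min\{1,16|y-\xi_{n+1}|\},\qquad\hat h=1.06-3\delta E_0-\gamma x+\ell b,\qquad h=\hat h+E_0(2w-1).$$

Here $h\in[1.021,1.075]$, so $f=h-1-0.05/h$ satisfies $|f|<0.03$. Because $p=\Re(\hat d_1/z)$ and $\hat d_2=0.01(1+\ell)$, there is a complex affine function $\hat f$ of $(\hat d_1,\hat d_2)$ with $1.05+\Re\hat f=\hat h$.

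Append a gadget that approximates $(f,\hat f)$ within $\delta E_0/2$. Its domain and target do not depend on $n$, so neither does its size. Attach the regulated node to its output by a single line, with $\rho_k=0.05$.

If the gadget's output is $f'$, the deviation of the regulated node is the fixed point of

$$d\mapsto f'+\frac{0.05}{1+\bar d}.$$

This map sends $|d|\le1/2$ into $|d|\le0.145$ and has Lipschitz constant $1/5$. For $f'=f$, its fixed point is $h-1$. The ideal voltage magnitude is thus within $\frac58\delta E_0$ of $h$. All linearized inputs of the last gadget have modulus at most 1, so the ideal linearized voltage is within $\delta E_0/2$ of $\hat h$.

By Lemma IV.1, we can choose one $\kappa$ such that, under both loads, Assumption 1 holds, every unregulated node has $|d_k|<0.05$, and

$$|H^\ell-h|\le\delta E_0,\qquad|\hat H^\ell-\hat h|\le\delta E_0\qquad\text{on }\mathcal U.\tag{8}$$

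In (8), $h$ and $\hat h$ are evaluated on the ideal solution. In particular,

$$H^\ell=1.05-\gamma x+\ell b+E_0(2w-3\delta+e),\qquad|e|\le\delta.\tag{9}$$

*Verification.* We have $|2w-1|\le1$, and $w=1$ whenever $y\in\{0,1\}$. Hence (8) gives (i). Combining (i) with (8) gives (ii).

For (iii), we use Browder's theorem [16]: if $\xi:[0,1]^2\to[0,1]$ is continuous, then $\{(x,y):y=\xi(x,y)\}$ has a connected subset that meets both $\{x=0\}$ and $\{x=1\}$. Apply it to $\xi_{n+1}$. The resulting set lies in one component of the relatively open set $\{w<\delta\}$, and this component is polygonally connected. Choose $\Gamma$ in it and apply (9).

For (iv), take a subpath that joins the lines $x=\delta/4$ and $x=3\delta/4$ and stays between them. Along it, $\xi_0$ crosses once. By (6) and (7), $\xi_n$ crosses $2^n$ times.

If $w<1$ throughout this subpath, then $|y-T(\xi_n)|\le1/8$, so $y$ crosses $2^{n+1}$ times. The travel is then at least $2^n$, contrary to the hypothesis. Hence $w=1$ at some point of the subpath. There, $\gamma x\le2.8\,\delta E_0$, and (9) gives (iv). ∎

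### D. Proofs of Theorems III.1 and III.6

For $\delta\le\varepsilon/100$, Lemma IV.3(i) gives

$$(2-\varepsilon)E\le(2-\varepsilon+4\delta)E_0<(2-9\delta)E_0.\tag{10}$$

By Lemma IV.3(ii), the lower voltage limit is never active.

*Theorem III.1.* Apply Lemma IV.3 with $\delta=\varepsilon/100$, $\gamma=0.028$, $b=0$ and load 0. This gives (i).

Let $u_0$ be the endpoint $(0,y_0)$ of $\Gamma$, and let $u^\star$ have coordinates $(3/4,y_0)$. On the line $x=3/4$, Lemma IV.3(ii) gives $\hat H+E\le1.049$. Every point of this line is therefore certified, and $u^\star$ is strictly feasible. Following $\Gamma$ and then this line gives a safe path, which proves (ii).

A path that halves the cost reaches $x\ge\frac34(1-2^{-1/2})>\delta$. If its travel is less than $2^n$, then Lemma IV.3(iv) and (10) show that its violation exceeds $(2-\varepsilon)E$. This proves (iii). ∎

*Theorem III.6.* Apply Lemma IV.3 with

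$$\delta=\min\{\varepsilon/100,\,50E_M\},\qquad\gamma=b=E_M-2\delta E_0\ge0.$$

Let $u_0$ be the endpoint of $\Gamma$ at $x=1$, and let $u^\star$ be the endpoint at $x=0$. Parts (i) and (iii) of the lemma give claims (i) and (ii) of the theorem. By part (iv), a path as in claim (iii) has violation at least

$$b+(2-7\delta)E_0=E_M+(2-9\delta)E_0$$

under load 1. Inequality (10) completes the proof. ∎

### E. Proof of Theorem III.7

*The feeder.* Let $\sigma>0$ be small. Attach the regulated node 1 to the substation through the impedance $z_0=\sigma^2(300\sigma+j)$. Continue with a resistance $1/2$ to a node $A$ and another resistance $1/2$ to a node $B$. The DERs at these nodes inject

$$p_A=-0.01(1+x),\qquad p_B=-0.01(1+y),\qquad(x,y)\in[0,1]^2,$$

and no reactive power. Node 1 has a fixed injection $j\sigma c_0$.

Take finitely many triples $(t_h,\rho_h,c_h)$ with $t_h\in(0,1)$, $\rho_h\in(0,0.01]$ and real $c_h\ne0$. For each, place a tap at the fraction $t_h$ of the line from $A$ to $B$. Attach a leaf to this tap with impedance $j/(\sigma c_h)$ and injection $-j\sigma c_h\rho_h$. The triples and $c_0$ will be chosen before $\sigma$.

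As in [17], write (1) as $d=Z\,\overline{s/(1+d)}$, where $Z_{ik}$ is the impedance shared by the routes from $i$ and $k$ to the substation. The products $Z_{ik}\bar s_k$ are polynomial in $\sigma$, and

$$\max_i\sum_k|Z_{ik}s_k|\le0.04+O(\sigma).$$

The right-hand side of the fixed-point equation is therefore a contraction on $\|d\|_\infty\le1/2$. Its fixed point is smooth in $(\sigma,u)$, including at $\sigma=0$, and satisfies $\|d\|_\infty<0.043$ for small $\sigma$. At $\sigma=0$, all voltages beyond node 1 are real and at most $0.99$. Thus, for small $\sigma$, Assumption 1 holds and the unregulated nodes respect the limits.

*The linearization error.* At $\sigma=0$, let $\nu_A,\nu_B$ be the DER voltages and let $P_{\rm loss}(u)$ be the active loss. The tap at $t$ has voltage $\nu_t=(1-t)\nu_A+t\nu_B$. The line to leaf $h$ absorbs the reactive power $\sigma c_h\Lambda_{\rho_h}(\nu_{t_h})+O(\sigma^2)$, where

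$$\Lambda_\rho(\nu)=\tfrac14\Big(\nu-\sqrt{\nu^2-4\rho}\Big)^2=\sum_{k\ge2}b_k\rho^k\nu^{2-2k},\qquad b_k>0.$$

Let $S$ be the sum of all injections minus the complex losses beyond node 1. Then $d_1=z_0\bar S/\bar v_1$, so $H=1+\Re(z_0\bar S)+O(\sigma^4)$. Also, $\hat H=1+\Re(z_0\sum_k\bar s_k)$. Consequently,

$$\hat H=1+\sigma^3\big(c-3(x+y)\big),\qquad H-\hat H=-\sigma^3\Big(300P_{\rm loss}+\sum_hc_h\Lambda_{\rho_h}(\nu_{t_h})+O(\sigma)\Big),\tag{11}$$

uniformly on $\mathcal U$. The constant $c$ can be set freely through $c_0$.

The functions $\Lambda_\rho(\nu_t)$ span a dense subspace of the real continuous functions on $\mathcal U$. To see this, first take Taylor coefficients in $\rho$. The closed span then contains $\nu_t^{-2k}$ for every $k\ge1$, and hence, by Stone–Weierstrass, every continuous function of $\nu_t$. As $t$ varies, the powers $\nu_t^k$ span the homogeneous polynomials of degree $k$ in $(\nu_A,\nu_B)$. Finally, $(\nu_A,\nu_B)$ determines $u$, so polynomials in these two voltages are dense.

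*The corridor.* Set $\delta=\varepsilon/100$ and choose $k\ge1$ with $\delta2^{k-1}\ge L$. With $T^k$ denoting the $k$-th iterate of the fold, let

$$w=\min\{1,\ 8|y/\delta-T^k(x/\delta)|\}.$$

Choose the triples so that $-300P_{\rm loss}-\sum_hc_h\Lambda_{\rho_h}(\nu_{t_h})$ is within $\delta/2$ of $2w-1$. Then set $c=1-\delta$ and take $\sigma$ small. Equation (11) gives $0<E\le(1+\delta)\sigma^3$ and

$$H=1+\sigma^3\big(2w-\delta+e-3(x+y)\big),\qquad|e|\le\delta.$$

The graph $\{w=0\}$ is safe. It contains $u_0=(0,\delta/8)$ and the certified point $u^\star=(3/4,\delta/8)$, both written in the coordinates $(x,y)$.

Follow a path from $u_0$ that halves the cost, and stop at the first time when $x=\delta$ or $w=1$. If $w=1$ at that time, continuity gives $x,y\le\delta$. The violation is then at least $(2-8\delta)\sigma^3>(2-\varepsilon)E$. Otherwise, (6) shows that $y/\delta$ has crossed $2^k$ times, so the travel is at least $\delta2^{k-1}\ge L$. ∎

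### F. Proofs of Lemma III.2 and Theorem III.4

*Lemma III.2.* At both endpoints, $\hat H_i\in[V_{\min}-E,V_{\max}+E]$. Since $\hat H$ is affine, the same holds along the segment. This proves (i).

For (ii), we use the following consequence of [15]. If a connected component of the zero set of a quartic polynomial on $\mathbb R^D$ lies in a ball of radius $R$, then its geodesic diameter is at most $R\,2^{O(D)}$.

Take as variables the real and imaginary parts of $v$ and the setpoint coordinates $x_i$, rescaled to $[0,1]$. Feasibility is described by the quadratic power flow equations and the quadratic inequalities

$$x_i(1-x_i)\ge0,\qquad|v_k-1|^2\le\tfrac14,\qquad V_{\min}^2\le|v_l|^2\le V_{\max}^2\quad(l\in\mathcal M).$$

Turn each inequality into an equation with a squared slack variable, and sum the squares of all equations. This gives a quartic in $D=O(N+G)$ variables whose zero set lies in a ball of radius $O(\sqrt D)$. By Assumption 1, this set projects onto $\mathcal F$. A safe path lifts to it by taking nonnegative slacks, so the lifted endpoints lie in one component. Apply [15] and project the resulting path. ∎

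*Theorem III.4.* For every $u\in\mathcal U$,

$$H(u)+\hat J(u^\circ-u)=\hat H(u^\circ)+H(u)-\hat H(u).$$

By (3), $u^\circ\in P(u)$, so the program in (2) is feasible. Its constraint matrix is constant. Its solution is therefore a continuous piecewise affine function of $\nabla C(u)$ and the right-hand sides, and is Lipschitz in $u$. The vector field points from $u$ toward the point $u+\theta/\beta$ of the convex set $\mathcal U$. Solutions are thus unique and remain in $\mathcal U$ for all time.

The violation bound follows as in [1]. We have

$$\tfrac{d}{dt}\hat H_i\le-\eta\beta(H_i-V_{\max})\le-\eta\beta(\hat H_i-V_{\max}-E).$$

Hence $\hat H_i\le V_{\max}+E$ is preserved, and $H_i\le V_{\max}+2E$. The lower limit is symmetric.

Since $\beta(u^\circ-u)$ is admissible in (2), optimality of $\theta$ gives

$$\langle\theta+\nabla C,\ \beta(u^\circ-u)-\theta\rangle\ge0.$$

Let $W=C(u)-C(u^\circ)+\frac\beta2\|u-u^\circ\|^2$. While $C(u)>C(u^\circ)$, this inequality and strong convexity yield

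$$\begin{aligned}\dot W/\eta&=\langle\nabla C+\beta(u-u^\circ),\theta\rangle\le\beta\langle\nabla C,u^\circ-u\rangle-\|\theta\|^2\\&\le-\beta\big(C(u)-C(u^\circ)\big)-\tfrac{\beta\mu}2\|u-u^\circ\|^2-\|\theta\|^2\le-\lambda W-\|\theta\|^2.\end{aligned}$$

Thus $W\le W_0e^{-\eta\lambda t}$. Moreover, $\lambda W+\|\theta\|^2\ge2\sqrt{\lambda W}\,\|\theta\|$, so $\frac d{dt}\sqrt W\le-\sqrt\lambda\,\|\dot u\|$. Integrating gives the length bound. ∎
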